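\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Views}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\tp}{top}

\title{Fixed-Parameter Tractability of Private Synthetic Data:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

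\begin{abstract}
Ghazi et al.\ (2026) state that differentially private synthetic data can be generated in time polynomial in the input size and in $2^w$, where $w$ is the treewidth of the incidence graph of the queries. We give a short proof of a corrected form of this result. The queries are answered by ordinary private multiplicative weights, run separately on blocks of $O(w)$ bits, and the answers are turned into records by one explicit linear program. A correction is unavoidable: if one-way functions exist, the statement for arbitrary decision diagrams fails already at $w=2$. Our theorem has $\kappa^w$ in place of $2^w$, where $\kappa$ counts the subfunctions of a query. For marginals, disjunctions and parities, $\kappa=2$ and the original guarantees hold in full.
\end{abstract}

\section{Introduction}

A synthetic dataset is a public stand-in for a sensitive one. Given $n$ records in $\{0,1\}^d$ and a family $\F$ of Boolean queries, the task is to output, under differential privacy (DP), new records on which every query has nearly the same average. If one-way functions exist, this cannot be done in polynomial time even for two-way marginals \citep{UV}.

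\citet{GGK} proposed to measure the difficulty of $\F$ by the treewidth $w$ of its incidence graph. Their queries are reduced ordered binary decision diagrams (rOBDDs) of size at most $\size(\F)$, and their main result has two parts. Their Theorem~7 converts any private algorithm for answering $\F$ into a synthetic data generator. Their Theorem~12 generates synthetic data at the error rates of private multiplicative weights. In both, the stated dependence of the running time on $w$ is $2^{O(w)}$.

\subsection{Contributions}

We give a short proof of both parts, with one amendment. Let $\kappa\ge2$ be the least integer such that fixing any given set of variables of a query in $\F$, in all possible ways, produces at most $\kappa$ distinct functions.

\begin{theorem}\label{thm:main}
Let $\F$ be any family of queries given as rOBDDs, and let $0<\eps\le1$ and $0\le\delta\le1/2$.
\begin{enumerate}
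\item[(a)] Any $(\eps,\delta)$-DP algorithm that answers $\F$ with expected error $\alpha$ in time $\tau$ yields an $(\eps,\delta)$-DP synthetic data generator with expected error at most $4\alpha$ and running time
\[
\tau+O(\alpha^{-2})+\poly(d,|\F|,\kappa^w,\size(\F)).
\]
\item[(b)] The queries can be answered under $(\eps,\delta)$-DP in time $\poly(d,|\F|,n,2^w,\size(\F))$ with expected error
\[
\alpha\lesssim\Big(\frac{d\ln(2|\F|)}{n\eps}\Big)^{1/3}\ \text{ if }\delta=0,
\qquad
\alpha\lesssim\Big(\frac{\sqrt{d\ln(1/\delta)}\,\ln(2|\F|)}{n\eps}\Big)^{1/2}\ \text{ if }\delta>0.
\]
Synthetic data with these guarantees can be generated in time $\poly(d,|\F|,n,\kappa^w,\size(\F))$.
\end{enumerate}
\end{theorem}

\begin{itemize}
\item \textsl{Strength of the statement.}
For constant $\kappa$, Theorem~\ref{thm:main} gives the full guarantees of Theorems~7 and~12 of \citet{GGK}, with their factor $\ln(|\F|dn\eps)$ reduced to $\ln(2|\F|)$. This covers the hierarchical, marginal, tree and lattice families of that paper, and Section~\ref{sec:apps} adds its range queries. We do \emph{not} prove the $2^{O(w)}$ bound for synthetic data with arbitrary rOBDDs. Section~\ref{sec:hard} shows that this bound is false if one-way functions exist.

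\item \textsl{From answers to records.}
Section~\ref{sec:lp} proves (a) with a linear program (LP) small enough to write down, and reads records off its solution greedily. This replaces the dual LP, its separation oracle and the recovery of a primal solution.

\item \textsl{Answers without a global distribution.}
The main simplification is in (b). In view of (a), the private algorithm only has to output numbers, which need not be consistent with each other. So in Section~\ref{sec:mw} we split the queries into $O(d/w)$ groups, each determined by $O(w)$ bits, and treat the groups independently. Multiplicative weights takes $O(w/\alpha^2)$ rounds per group. The total is $O(d/\alpha^2)$, as for a single run on $\{0,1\}^d$, so the privacy cost is of the same order. No partition function, Gibbs sampler, subsampling or noisy stopping rule is needed.
\end{itemize}

\subsection{Related Work}

The parametrization and the target guarantees are due to \citet{GGK}. Fitting a dataset to noisy answers by an LP goes back to \citet{Barak}. Our LP is an instance of the classical fact that locally consistent marginals on a tree come from a global distribution \citep{Vorobev}. See \citet{MRC}, \citet{KK} and \citet{BM} for LPs of this type, and \citet{MSM} for the use of junction trees in privacy. Subfunctions are a standard choice of state in knowledge compilation \citep[e.g.,][]{BS}. In particular, \citet{CSZ} use the hypothesis $\kappa=O(1)$ to compile constraint systems of bounded incidence treewidth. For unrestricted Boolean constraints, satisfiability is W[1]-hard in this parameter \citep{SS}.

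Private multiplicative weights is due to \citet{HR} and \citet{HLM}. The variant we run on each block selects queries without measuring them. It follows the game formulation of \citet{HRU} and is also used by \citet{Fit} and \citet{Zou}. We do not pursue the sharper pure-DP rate of \citet{Fit}. Closest to our splitting step is the observation of \citet{HLM} that the weights factorize when the queries live on disjoint sets of attributes. Cutting a tree decomposition into small pieces is also standard. What we add is that, once the queries on the cuts are treated as extra data bits, every family splits into blocks of $O(w)$ bits and total size $O(d)$.

Our counterexample is a reduction from the theorem of \citet{UV}. Its device of copying variables and checking the copies with a decision diagram is an old one \citep{FHS}.

\section{Preliminaries}

\paragraph{Privacy and Error.}
For a dataset $X$ or a distribution $h$, we write $f(X)$ and $f(h)$ for the average of $f$. The error of answers $(a_f)_{f\in\F}$ is $\max_f|a_f-f(X)|$. The error of a synthetic dataset $\hat X$ is that of the answers $f(\hat X)$. An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\eps\Pr[\mathcal A(X')\in E]+\delta$ for all events $E$ and all $X,X'$ that differ in one record; we omit $\delta$ when it is $0$.

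We use three facts from \citet[Chapters 2 and 3]{DR}. Post-processing preserves DP. If each score changes by at most $1/n$ when one record changes, then selecting an item with probability proportional to $\exp(\score/\lambda)$ is $\frac{2}{n\lambda}$-DP. Finally, for $\eps\le1$ and $\delta\le1/2$, an adaptive sequence of $L$ steps, each $\eps_0$-DP, is $(\eps,\delta)$-DP if
\begin{equation}\label{eq:comp}
L\eps_0\le\eps\qquad\text{or}\qquad \delta>0\ \text{ and }\ \eps_0\sqrt{8L\ln(1/\delta)}\le\eps .
\end{equation}
As usual, we treat exponentials and sampling from an explicit list of weights as exact operations.

\paragraph{Subfunctions.}
For a record $x$ and $S\subseteq[d]$, let $f[x,S]$ be the function obtained from $f$ by fixing the variables in $S$ to their values in $x$. For given $f$ and $S$ there are at most $\kappa$ such functions. They can be computed and tested for equality in polynomial time, by restricting and reducing the diagram of $f$ \citep{Bryant}. Different queries may use different variable orders.

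\paragraph{Tree Decompositions.}
The incidence graph has vertex set $[d]\cup\F$ and joins each query to the variables on which it depends. A tree decomposition assigns a bag $B_t\subseteq[d]\cup\F$ to each node $t$ of a tree. Every edge must lie in some bag, and the nodes whose bags contain a given vertex must form a nonempty connected set. The treewidth $w$ is the least possible value of $\max_t|B_t|-1$. The bags $[d]\cup\{f\}$ show that $w\le d$.

A decomposition with bags of size at most $2w+2$ can be found in time $2^{O(w)}\poly(d,|\F|)$ \citep{Korhonen}. We fix one with $\poly(d,|\F|)$ nodes, root it, and duplicate bags so that each node has at most two children. Let $k$ be its largest bag size, so that $k\le2w+2\le4d$.

\section{Synthetic Data from an Explicit Linear Program}\label{sec:lp}

For a node $t$, let $I_t=B_t\cap[d]$. Let $V_t$ be the set of variables that occur in the subtree rooted at $t$, and let $S_t\subseteq V_t$ consist of those that occur nowhere else. By connectedness, $V_t$ is the disjoint union of $I_t$ and the sets $S_s$ for the children $s$ of $t$. Let $\tp(f)$ be the highest node whose bag contains the query $f$. Then $f$ depends only on variables in $V_{\tp(f)}$.

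\begin{definition}[Messages and Views]
Let $x$ be a record. For a node $s$ with parent $t$, the \emph{message} $m_s(x)$ lists the bit $x_i$ for each variable $i\in B_s\cap B_t$, and the subfunction $f[x,S_s]$ for each query $f\in B_s\cap B_t$. The \emph{view} $v_t(x)$ consists of $x|_{I_t}$ and the messages of the children of $t$. Let $\Views_t=\{v_t(x):x\in\{0,1\}^d\}$.
\end{definition}

A message takes at most $\kappa^k$ values, so $|\Views_t|\le2^k\kappa^{2k}$. Hence the total number of views, $N=\sum_t|\Views_t|$, is $\poly(d,|\F|,\kappa^w)$.

\begin{lemma}\label{lem:views}
The view $v_t(x)$ determines $m_t(x)$ if $t$ is not the root, and it determines $f(x)$ if $\tp(f)=t$. All views can be listed, each with a record that realizes it, in time $\poly(d,|\F|,N,\size(\F))$.
\end{lemma}

\begin{proof}
Suppose that $v_t(x)=v_t(x')$, and let $f\in B_t$. For each child $s$ of $t$ we have $f[x,S_s]=f[x',S_s]$. Indeed, if $f\in B_s$, this subfunction is part of the view. Otherwise $f$ occurs nowhere in the subtree of $s$, so it does not depend on $S_s$. Thus, in any input that agrees with $x$ on $S_s$, we may overwrite these coordinates by those of $x'$ without changing $f$. Do this for one child after the other. Since $x$ and $x'$ agree on $I_t$, we get
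\[
f[x,S]=f[x',S]\qquad\text{whenever}\quad \textstyle\bigcup_s S_s\subseteq S\subseteq V_t .
\]
Taking $S=S_t$ gives $m_t(x)=m_t(x')$. Taking $S=V_t$ gives $f(x)=f(x')$ when $\tp(f)=t$.

List the views from the leaves up. At $t$, take each $y\in\{0,1\}^{I_t}$ and each choice of one stored record $x^s$ per child $s$. Form the record that equals $y$ on $I_t$, equals $x^s$ on each $S_s$, and is $0$ elsewhere. Store one such record per view. Every view $v_t(x)$ is found, namely when $y=x|_{I_t}$ and each $x^s$ realizes $v_s(x)$, because then $m_s(x^s)=m_s(x)$.
\end{proof}

We may therefore write $f(\sigma)$ for a view $\sigma$ at $\tp(f)$, and $m_s(\sigma)$ for a view $\sigma$ at $s$ or at its parent. Both are computed from the stored record. Given answers $(a_f)_{f\in\F}$, our LP looks for a probability distribution $p_t$ on each $\Views_t$. It minimizes
\[
\max_{f\in\F}\Big|a_f-\sum_{\sigma\in\Views_{\tp(f)}}p_{\tp(f)}(\sigma)f(\sigma)\Big|
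\]
subject to the following constraint, for each node $s$ with parent $t$ and each message $\mu$ of $s$:
\begin{equation}\label{eq:cons}
\sum_{\sigma\in\Views_s:\ m_s(\sigma)=\mu}p_s(\sigma)\ =\sum_{\sigma\in\Views_t:\ m_s(\sigma)=\mu}p_t(\sigma).
\end{equation}
Any distribution on records $x$ \emph{induces} a feasible point, in which $p_t$ is the law of $v_t(x)$. The converse also holds.

\begin{lemma}\label{lem:peel}
From a rational feasible point one can compute, in polynomial time, a distribution on at most $N$ records that induces it.
\end{lemma}

\begin{proof}
Pick a view of positive weight at the root and move down the tree. Having picked $\sigma_t$, use \eqref{eq:cons} to pick at each child $s$ a view $\sigma_s$ of positive weight with $m_s(\sigma_s)=m_s(\sigma_t)$. Adjacent views agree on their common variables, so their bits merge into one record $x$. We have $v_t(x)=\sigma_t$ for all $t$, by induction from the leaves: if $v_s(x)=\sigma_s$ for a child $s$ of $t$, then $m_s(x)=m_s(\sigma_s)=m_s(\sigma_t)$.

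Give $x$ the mass $\min_tp_t(\sigma_t)$, subtract this amount from every $p_t(\sigma_t)$, and repeat. Each step preserves \eqref{eq:cons} and nonnegativity, introduces no new denominators, and sets a positive weight to zero. After at most $N$ steps the root has no weight left. By \eqref{eq:cons} all nodes carry the same total weight, so nothing is left anywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We may assume $\alpha\le1$. Run the given algorithm; the rest is post-processing. Clip its answers to $[0,1]$ and round them to $O(\log(2/\alpha))$ bits, with rounding error at most $\alpha/2$. The resulting answers $a_f$ have error $\xi$ with $\E\xi\le3\alpha/2$.

The point induced by the input dataset $X$ has objective value $\xi$. So solving the LP and applying Lemma~\ref{lem:peel} gives a distribution $h$ with $|f(h)-a_f|\le\xi$, and hence $|f(h)-f(X)|\le2\xi$, for all $f$. Let $M=\lceil N/\alpha\rceil$. Round the numbers $Mh(x)$ up or down to integers with sum $M$, and output the records with these multiplicities. This moves each answer by at most $N/M\le\alpha$, so the expected error is at most $4\alpha$.

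For some $P=\poly(d,|\F|,\kappa^w,\size(\F))$, computing $h$ takes time $P\log^{O(1)}(2/\alpha)$ and writing the output takes time $P/\alpha$. Both are $O(P^2+\alpha^{-2})$.
\end{proof}

\section{Query Release by Multiplicative Weights on Small Blocks}\label{sec:mw}

A set $Z\subseteq[d]\cup\F$ \emph{covers} a query $f$ if it contains $f$ itself or all the variables on which $f$ depends.

\begin{lemma}\label{lem:blocks}
From the tree decomposition one can compute, in polynomial time, $b\le d/k+1$ sets $Z_1,\dots,Z_b$, each of size at most $5k$, such that every query is covered by one of them.
\end{lemma}

\begin{proof}
Repeat the following until the tree is empty. Choose a lowest node $t$ whose remaining subtree contains at least $2k$ distinct variables in its bags; if there is none, choose the root. Output the set consisting of $B_t$ and the variables of this subtree, and delete the subtree.

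Each child of $t$ contributes fewer than $2k$ variables, so the set has size at most $5k$. Unless $t$ is the root, at least $k$ of its variables lie outside $B_t$, and these occur nowhere in the tree that remains. Hence $b\le d/k+1$.

A query in the bag of a chosen node belongs to the corresponding set. For any other query $f$, the nodes whose bags contain $f$ form a connected set with no chosen node, so they are all deleted in the same step. The set output at that step contains every variable that shares a bag with $f$.
\end{proof}

Partition $\F$ into groups $\F_j$ such that $Z_j$ covers each query of $\F_j$, and discard empty groups. Map a record $x$ to the string in $\{0,1\}^{Z_j}$ that lists $x_i$ for each variable $i\in Z_j$ and $f(x)$ for each query $f\in Z_j$. Let $X_j$ be the image of the dataset $X$. Each $f\in\F_j$ is either a coordinate of this string or a function of its variables. We may thus regard $f$ as a query on all of $\{0,1\}^{Z_j}$, with $f(X_j)=f(X)$. This domain has at most $2^{5k}$ points, so Algorithm~\ref{alg:mw} can store its distributions explicitly.

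\begin{algorithm}[ht]
\caption{\textsc{BlockMultiplicativeWeights}, with target error $\alpha\in(0,1]$}\label{alg:mw}
\begin{algorithmic}
\STATE $R\gets\lceil8k/\alpha^2\rceil$, \quad $\eta\gets2\alpha$, \quad $\lambda\gets\alpha/(2\ln(2|\F|))$
\FOR{each group $\F_j$}
  \STATE $Q_j\gets\{f,\,1-f: f\in\F_j\}$
  \FOR{$r=1,\dots,R$}
    \STATE Let $h_r(z)\propto\exp\big(-\eta\sum_{r'<r}g_{r'}(z)\big)$ for $z\in\{0,1\}^{Z_j}$, and let $\score_r(g)=g(h_r)-g(X_j)$
    \STATE Select $g_r\in Q_j$ with probability proportional to $\exp(\score_r(g_r)/\lambda)$
  \ENDFOR
  \STATE Output $a_f=\frac1R\sum_{r}f(h_r)$ for each $f\in\F_j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use the regret bound for exponential weights \citep[Theorem~2.2]{CL}. For any sequence of $[0,1]$-valued functions $g_1,\dots,g_R$ on a set of size $K$, the distributions $h_r$ defined as above satisfy
\begin{equation}\label{eq:regret}
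\frac1R\sum_r g_r(h_r)-\min_z\frac1R\sum_r g_r(z)\le\frac{\ln K}{\eta R}+\frac\eta8 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\textsl{Accuracy.} Fix a group $j$. Here $\ln K\le5k\ln2\le4k$, so the right side of \eqref{eq:regret} is at most $\alpha/2$. An average over $X_j$ is at least the minimum over $z$, and therefore $\frac1R\sum_r\score_r(g_r)\le\alpha/2$. Put
\[
\Delta_r=\max_{g\in Q_j}\score_r(g)-\score_r(g_r),\qquad D_j=\frac1R\sum_r\Delta_r .
\]
The error on $\F_j$ is
\[
\max_{g\in Q_j}\frac1R\sum_r\score_r(g)\ \le\ \frac1R\sum_r\big(\score_r(g_r)+\Delta_r\big)\ \le\ \frac\alpha2+D_j .
\]
A query whose score is $\Delta$ below the maximum is selected with probability at most $e^{-\Delta/\lambda}$. Hence $\E e^{\Delta_r/\lambda}\le|Q_j|\le2|\F_j|$, and by convexity $\E e^{D_j/\lambda}\le2|\F_j|$. By Jensen's inequality,
\[
\E\max_jD_j\le\lambda\ln\sum_j\E e^{D_j/\lambda}\le\lambda\ln(2|\F|)=\frac\alpha2 .
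\]
So the expected error on $\F$ is at most $\alpha$.

\textsl{Privacy.} Changing one record of $X$ changes at most one record of each $X_j$, and the output depends on the data only through the selections. There are $L$ selections, each $\eps_0$-DP, where
\[
L\le bR\le\Big(\frac dk+1\Big)\frac{9k}{\alpha^2}\le\frac{45d}{\alpha^2},
\qquad
\eps_0=\frac2{n\lambda}=\frac{4\ln(2|\F|)}{n\alpha}.
\]
Condition \eqref{eq:comp} holds if we choose
\[
\alpha^3=\frac{180\,d\ln(2|\F|)}{n\eps}\ \text{ for }\delta=0,
\qquad
\alpha^2=\frac{76\sqrt{d\ln(1/\delta)}\,\ln(2|\F|)}{n\eps}\ \text{ for }\delta>0 .
\]
If this gives $\alpha>1$, a fixed output already meets the error bound.

\textsl{Running time.} Both choices satisfy $\alpha^{-2}\le n$, so the algorithm takes time $\poly(d,|\F|,n,2^w,\size(\F))$. The claim about synthetic data follows from part (a).
\end{proof}

\section{Hardness for General Decision Diagrams}\label{sec:hard}

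This section shows that $\kappa^w$ cannot be replaced by $2^w$. We use the following result.

\begin{theorem}[\citealp{UV}]\label{thm:uv}
If one-way functions exist, there is a constant $\gamma>0$ such that the following holds for every polynomial $p$. No polynomial-time $1$-DP algorithm maps each dataset of $p(r)$ records in $\{0,1\}^r$ to a dataset that, with probability $1-o(1)$, preserves all two-way marginals to within $\gamma$.
\end{theorem}

\begin{proposition}\label{prop:hard}
For $r\ge3$ and $d=r(r-1)$, there is an explicit family $\F_r$ of $O(d)$ queries on $\{0,1\}^d$, with $w\le2$ and with rOBDDs of size $O(d)$ in a common variable order, that has the following property. If one-way functions exist, then for every polynomial $p$, no polynomial-time $1$-DP synthetic data generator for $\F_r$ has expected error $o(1)$ on all datasets of size $p(r)$.
\end{proposition}

\begin{proof}
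The variables are $x_{ij}$ for distinct $i,j\in[r]$, and we call $(x_{ij})_{j\ne i}$ the $i$th row. One query, $c$, tests whether every row is constant. The other queries are $\mathbf 1[x_{ij}=y,\ x_{ji}=y']$ for $i<j$ and $y,y'\in\{0,1\}$.

Order the variables row by row. A diagram for $c$ only has to remember the first bit of the current row, so it has size $O(d)$. For the tree decomposition, take a root bag $\{c\}$ with a child $\{c,x_{ij},x_{ji}\}$ for each $i<j$. Below this child, put a bag $\{f,x_{ij},x_{ji}\}$ for each of the four queries $f$ on that pair. Thus $w\le2$.

Suppose that a generator exists. Given a dataset over $\{0,1\}^r$, encode each record $u$ by $x_{ij}=u_i$ and run the generator. Decode each output record by taking the first bit of every row. This procedure is $1$-DP and takes polynomial time.

Let $\beta$ be the error of the generator. Since $c=1$ on every encoded record, all but a $\beta$ fraction of the output records satisfy $c$. On records that satisfy $c$, the other queries are exactly the two-way marginals of the decoded record. So the decoded dataset preserves all two-way marginals to within $2\beta$. By Markov's inequality, $2\beta\le\gamma$ with probability $1-o(1)$, which contradicts Theorem~\ref{thm:uv}.
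\end{proof}

For $n=d^2$ and $\eps=1$, Theorem~12 of \citet{GGK} would provide such a generator, and so would their Theorem~7 applied to the Laplace mechanism. As stated, both therefore imply that one-way functions do not exist. Theorem~\ref{thm:main} is unaffected, because fixing one bit in each row gives $2^r$ distinct subfunctions of $c$.

\begin{remark}
The gap in the original proof is in its dynamic program. A state holds one guessed bit $u_f$ per query, and the guess is tested only against the variables of the current bag \citep[Definition~15]{GGK}. Take $f=x_1\wedge x_2$ and a decomposition in which $x_1$ and $x_2$ never share a bag. The combination $x_1=x_2=1$, $u_f=0$ passes every test. The partition function with zero coefficients is then computed as $5$ instead of $4$.
\end{remark}

\begin{remark}
Consider algorithms that take $\F$ as part of the input. For these, the term $\kappa^w$ in Theorem~\ref{thm:main}(a) cannot be replaced by $g(w)\poly(\kappa)$ for any function $g$, unless $r$-\textsc{Clique} has a randomized fixed-parameter algorithm.

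Indeed, take a graph on the vertex set $\{0,1\}^\ell$. Let a record be an $r$-tuple of vertices, and let $q=\binom r2$ queries test the adjacency of its pairs. Then $w\le q$, while $\kappa$ and $\size(\F)$ are $O(4^\ell)$. Starting from the Laplace mechanism with $\eps=1$ and a suitable $n=O(q^3)$, we get a generator whose error is below $1/q$ with probability at least $1/2$. If the input consists of $n$ copies of a clique, any such output contains a clique. By privacy applied $n$ times, the output on any fixed input then contains a clique with probability at least $e^{-n}/2$. So $O(e^n)$ runs decide $r$-\textsc{Clique} with constant probability.
\end{remark}

\section{Some Query Families}\label{sec:apps}

We close with three cases in which synthetic data can be generated with a purely exponential dependence on the width.

\subsection{Marginals, Disjunctions and Parities}

Fixing a set of variables in a conjunction of literals leaves either $0$ or the conjunction of the remaining literals. Disjunctions and parities likewise have at most two subfunctions. So $\kappa=2$ for any mixture of such queries, however many variables they read. The hierarchical, partitioned marginal, tree-structured and lattice families in Section~8 of \citet{GGK} are all of this kind.

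\subsection{Range Queries}

A range query is the indicator of a lexicographic interval of $\{0,1\}^d$, specified by its endpoints. Theorem~\ref{thm:main} remains true when $\kappa$ is computed from the other queries of $\F$ alone.

To see this, split the cube recursively on $x_1,x_2,\dots$, stopping at a subcube when it is a single point or contains no endpoint. This gives $O(d|\F|)$ subcubes, on each of which all range queries are constant. Remove the range queries from the bags. For each subcube $C$, take a copy of the LP weights, restricted to the views whose bits agree with $C$. Impose \eqref{eq:cons} on each copy, and normalize by requiring that the root weights of all copies sum to $1$.

The answer to a range query is now the total root weight of the subcubes on which it equals $1$. The answer to any other query is summed over the copies. Both are linear in the weights. The input dataset still induces a feasible point, and the procedure of Lemma~\ref{lem:peel}, applied to the copy for $C$, produces records in $C$. The proof of part (a) goes through with $N$ multiplied by $O(d|\F|)$.

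\subsection{Arbitrary Queries of Bounded Primal Treewidth}

Join two variables whenever some query depends on both, and let $w'$ be the treewidth of this graph. The variables of a query form a clique, so they lie in a common bag of any tree decomposition. Attach to that bag a new leaf containing the query and its variables, and make the tree binary by duplicating non-leaf bags. Each query now lies in just one bag, so messages contain only bits. The proof of part (a) used $\kappa$ only to count messages. Hence Theorem~\ref{thm:main} holds for arbitrary queries with $2^{w'}$ in place of $\kappa^w$.

\end{document}
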